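# The Price of Scheduling On-the-Fly in the Congested Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Censor-Hillel, Maus and Polosukhin schedule $t$ jobs in the $\mathsf{CLIQUE}$ model on-the-fly, in time close to the global congestion plus the dilation. Once nodes can be moved, however, messages between nodes on the same machine are free, and the global congestion is no longer a lower bound. This paper determines how close an on-the-fly scheduler can get to the best placement of nodes on machines. We consider jobs whose node states take $n$ words, and black-box schedulers, which copy states and messages but do not inspect or encode them.

First, for schedulers that execute every step of a job only once, as all three known ones do, the optimal competitive ratio is $\Theta(n^{1/3})$. Then, we show that every on-the-fly black-box scheduler loses a factor of $\Omega(n^{1/4})$, even if it may replicate nodes and recompute their steps. Both lower bounds hold for randomized schedulers that have a free central controller. Lastly, we show that the second bound is tight in this model: with such a controller, recomputation achieves a ratio of $O(n^{1/4}\log^5 n)$ against the best fixed placement.

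## 1 Introduction

In the $t$-scheduling problem, $n$ machines execute $t$ jobs, each of which is a $\mathsf{CLIQUE}$ protocol on $n$ nodes. The scheduler treats the jobs as black boxes and discovers their communication patterns only by running them.

Censor-Hillel, Maus and Polosukhin [CMP21] introduced this problem, following the work of Leighton, Maggs and Rao [LMR94] on packet routing and of Ghaffari [Gha15] on the $\mathsf{CONGEST}$ model. Their main idea is to let a machine simulate nodes that start on other machines. For $t=\mathrm{poly}\,n$ jobs with $O(n\log n)$ bits of input and output per node, they show that randomly shuffling the nodes gives
$$O(t+\mathsf{GlobalCongestion}+\mathsf{dilation}\cdot\log n) \tag{1}$$
rounds w.h.p. [CMP21, Theorem 4.1]. Here, $\mathsf{GlobalCongestion}$ is the total number of messages divided by $n^2$, and $\mathsf{dilation}$ is the number of rounds of the longest job. They regard both parameters as lower bounds for every scheduler.

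For $\mathsf{GlobalCongestion}$, this relies on charging for every message, including those that never leave a machine. Consider $n$ jobs, each consisting of $n$ rounds of all-to-all communication. Their $\mathsf{GlobalCongestion}$ is $\Theta(n^2)$, yet $O(n)$ rounds suffice: machine $j$ collects the inputs of job $j$ and runs it alone.

Thus (1) can be improved by a polynomial factor by placing nodes that communicate on the same machine. In this paper, we ask how much of this gain is available to a scheduler that must find out on-the-fly which nodes these are.

### 1.1 Our Contributions

All results concern jobs with states of $n$ words, in the black-box model of Section 2. We refer to the rounds of a scheduler as *slots*, and we use two benchmarks.

- $\mathsf{OPT}$ is the cost of the best fixed placement of nodes on machines. It accounts for moving the inputs and for the messages between different machines.
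- $\mathsf{OPT}^*$ is $t+\mathsf{dilation}$ plus the length of the shortest black-box schedule, chosen with full knowledge of the jobs.

Both are at least $\max\{t,\mathsf{dilation}\}$, so our lower bounds are not explained by the other two terms of (1).

**Scheduling without recomputation.** A scheduler is *one-shot* if each step of each node is executed by only one machine. It may still migrate nodes at any time. The three schedulers of [CMP21] are one-shot.

**Theorem 3.1.**

(a) *There is a one-shot on-the-fly scheduler that finishes in $O(R\log n+\min\{R^3/n,\,n\})=O(n^{1/3}R)$ slots w.h.p., where $R=\min\{\mathsf{OPT},\mathsf{OPT}^*\}$.*

(b) *For every integer $\sqrt n\le R\le n^{2/3}$, there is a distribution over sets of jobs with $\mathsf{OPT},\mathsf{OPT}^*=O(R)$ on which every one-shot on-the-fly scheduler needs $\Omega(R^3/n)$ slots w.h.p.*

The scheduler in (a) is just random shuffling, with a fallback that collects each job on one machine. Hence, with this fallback, the algorithm of [CMP21] has the optimal competitive ratio among one-shot schedulers, namely $\Theta(n^{1/3})$.

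**Scheduling with recomputation.** Running several copies of a node does not make the loss polylogarithmic.

**Theorem 4.1.** *For every integer $\sqrt n\le R\le n^{3/4}/4$, there is a distribution over sets of jobs with $\mathsf{OPT},\mathsf{OPT}^*=O(R)$ on which every on-the-fly scheduler needs $\Omega(R^2/\sqrt n)$ slots w.h.p.*

This gives a ratio of $\Omega(n^{1/4})$, and it locates a threshold. When the optimum is at most $\sqrt n$, random shuffling is within a factor of $O(\log n)$ of it. When the optimum is $n^{1/2+\epsilon}$, for $0<\epsilon<1/4$, every on-the-fly black-box scheduler may lose a factor of $\Omega(n^\epsilon)$.

Our most technical result shows that the exponent $1/4$ is the right one against fixed placements.

**Theorem 4.2.** *There is an on-the-fly scheduler, with a central controller, that finishes in $O(n^{1/4}\log^5 n\cdot\mathsf{OPT})$ slots w.h.p.*

Recomputation therefore helps by a polynomial factor, even against a benchmark that never recomputes. The control decisions of this scheduler are free, as they are in the lower bounds. We do not claim a $\mathsf{CLIQUE}$ implementation of its controller.

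### 1.2 Related Work

The closest work is [CMP21], whose upper bounds are unaffected by our results. Ghaffari [Gha15] shows that $\mathsf{CONGEST}$ schedules may need $\Omega(\mathsf{congestion}+\mathsf{dilation}\cdot\log n/\log\log n)$ rounds. That bound holds even offline, and it concerns nodes that stay in place. We know of no earlier polynomial gap between on-the-fly and offline scheduling in the $\mathsf{CLIQUE}$ model.

Co-locating nodes online is the subject of dynamic balanced graph partitioning. Avin et al. [ABLPS20] show that deterministic algorithms lose a factor linear in the cluster size. Randomized algorithms achieve polylogarithmic ratios when the demands can be partitioned perfectly [HNRS21], and when they form a ring [RSZ23]. These works minimize the total cost. We minimize time, and our bounds come from the fact that a job must wait while a single machine is being loaded or unloaded.

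Our model is a pebbling model in the tradition of Hong and Kung [HK81], and Lemma 3.2 is a counting argument of their type. Trading recomputation for communication is well studied for computations that are known in advance [PY90, BPY24, PBY26].

Theorem 4.2 uses three known tools: reducing worst-case guarantees to Bayesian ones by the minimax theorem, as in [BDKP15], cutting a metric with balls of random radius, as in [CKR01], and the dyadic intervals of [Fen94].

## 2 Preliminaries

**Jobs.** A *word* has $\Theta(\log n)$ bits. In a job of $d$ rounds, each node $v$ passes through the *states* $(v,0),\dots,(v,d)$, each occupying $n$ words. The first state is the input, including any random bits, and the last one contains the output.

In round $r$, node $v$ sends at most one single-word message to each other node, as determined by $(v,r-1)$. The *step* $(v,r)$ computes the state $(v,r)$ from $(v,r-1)$ and the messages sent to $v$ in round $r$. The *pattern* of a round is the set of its sender–receiver pairs.

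Each machine is the *home* of one node of every job, and initially holds its input. We assume that $n$ is sufficiently large and that $t$ and $\mathsf{dilation}$ are polynomial in $n$.

**Black-box schedules.** In a *slot*, every machine sends at most $n$ words and receives at most $n$ words. Each is a copy of a message, or of a word of a state, that the sender holds. By Lenzen's routing scheme [Len13], a slot is equivalent to a $\mathsf{CLIQUE}$ round up to a constant factor.

A machine that holds $(v,r-1)$ also holds the messages that $v$ sends in round $r$. If it holds all messages sent to $v$ in round $r$ as well, it may execute the step $(v,r)$. Steps take no time, and machines never forget. The schedule ends when every final state is held by the home of its node.

**On-the-fly schedulers.** An on-the-fly scheduler is a randomized central controller, with unbounded computation, that chooses all transmissions and steps. Once some machine holds $(v,r)$, the controller is told whether this state is final, and to whom $v$ sends and from whom it receives in round $r+1$. It learns nothing else about the jobs. The schedulers of [CMP21] fit this model, with their control messages free of charge.

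**Placements.** A *placement* $\varphi$ maps every node of every job to a machine. Let $H(p,j,r)$ be the number of messages in round $r$ of job $j$ that have exactly one endpoint placed on $p$. The *cost* of $\varphi$ is the larger of
$$\max_p\Big(|\varphi^{-1}(p)|+\frac1n\sum_{j,r}H(p,j,r)\Big)\qquad\text{and}\qquad \max_j\sum_r\Big(1+\frac1n\max_p H(p,j,r)\Big).$$
These are the congestion and the dilation of the jobs under $\varphi$, where placing a node costs $n$ words. We denote the minimum cost by $\mathsf{OPT}$.

**Routing.** We use two standard facts. The first follows from edge coloring of bipartite multigraphs, and the second from the Hoeffding bound.

**Claim 2.1.** *(i) If every machine has to send and receive at most $y$ words, then $\lceil y/n\rceil$ slots suffice. (ii) If the load of every machine is a sum of independent variables in $[0,n]$ and has expectation at most $y$, then the maximum load is $O(y+n\log n)$, both in expectation and w.h.p.*

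**Barriers.** Each of our hard jobs has a fixed *leader* $z$. A *barrier* consists of two rounds $a+1,a+2$. In the first, all other nodes send a message to $z$, and in the second, $z$ sends a message to all of them. The barrier is *released* at the moment when the step $(z,a+1)$ is first executed.

At this moment, all steps of the job in rounds up to $a$ have been executed, and none of its steps in rounds after $a+1$ has. In particular, the controller has seen nothing of the patterns after round $a+2$. Random choices that affect only those patterns can therefore be deferred until the release.

**Claim 2.2.** *Consider $R\le n$ jobs of $O(R)$ rounds. Suppose that the non-leader nodes of each job can be split into sets of size at most $2R$ such that, outside of barriers, all messages stay within these sets. Then $\mathsf{OPT},\mathsf{OPT}^*=O(R)$.*

**Proof.** Place the leaders on distinct machines, and then place each set on a currently least loaded machine. Every machine gets at most $3R$ nodes. Only barrier messages travel between machines, so in each round a machine sends and receives at most $n+3R\le4n$ of them over all jobs. This placement has cost $O(R)$. Moving the inputs, running the jobs round by round and returning the outputs takes $O(R)$ slots. ∎

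A machine *knows* a node if it is its home or has received at least $n/2$ words of its states. To hold a state of a node that it does not yet know, a machine must receive more than $n/2$ additional words of that node's states.

**Claim 2.3.** *Suppose that a barrier is released within the first $n/400$ slots, and that at its release a set $S$ of $R$ nodes is drawn uniformly from a pool of at least $n/2$ nodes of the job. Except with probability $ne^{-\Omega(R)}$, every machine knows fewer than $R/4$ nodes of $S$ at the release.*

**Proof.** A machine has received at most $n^2/400$ words, so it knows at most $n/200+1\le n/100$ nodes of the job. This is at most a $1/50$ fraction of the pool. Apply the Hoeffding bound for sampling without replacement, and a union bound over the machines. ∎

## 3 Scheduling without Recomputation

In this section we prove Theorem 3.1. The upper bound follows from a limit on how many messages can be kept inside machines.

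**Lemma 3.2.** *For $R=\min\{\mathsf{OPT},\mathsf{OPT}^*\}$, it holds that $\mathsf{GlobalCongestion}\le R+R^3/n$.*

**Proof.** In a placement of cost $R$, at most $n^2R$ messages travel between machines. Each machine has at most $R$ nodes, which exchange at most $R^2\cdot\mathsf{dilation}\le R^3$ messages among themselves. Hence there are at most $n^2R+nR^3$ messages.

Now consider a schedule of length $T$ with $t+\mathsf{dilation}+T=R$. Each machine holds states of at most $t+T\le R$ nodes. Every message is held by a machine that executes the step of its receiver. Either that machine received the message, or it holds states of both endpoints. The same count applies. ∎

**Proof of Theorem 3.1(a).** Run the random-shuffling scheduler for at most $n+t$ slots. By (1) and Lemma 3.2, it needs $O(R\log n+R^3/n)$ slots w.h.p. If it has not finished, send the current states of job $j$ to machine $j\bmod n$, complete the job there, and return the outputs. This takes $O(n+t)$ slots, and no step is executed twice. Finally, $\min\{R^3/n,n\}\le(R^3/n)^{1/3}n^{2/3}=n^{1/3}R$. ∎

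The lower bound poses a dilemma. Teams of nodes communicate so much that most teams must sit on single machines. A random team then receives a burst of messages from a random set of nodes, and the job waits for one overloaded machine.

**Proof of Theorem 3.1(b).**

**The jobs.** Let
$$m=\lfloor n/(8R)\rfloor,\qquad \tau=\lceil n/R\rceil,\qquad P=\lceil R^2/(64n)\rceil .$$
Since $R\le n^{2/3}$, we have $m\ge n/(16R)$ and $P\le n/(32R)\le m/2$. There are $R$ independent jobs. Each has $m$ fixed disjoint *teams* of $R$ non-leader nodes. It consists of $P$ phases followed by a final barrier, and phase $k$ has three parts.

1. *Warm-up.* For $\tau$ rounds, every node of every team sends a message to each of its teammates.
2. *Barrier $k$.*
3. *Burst.* A *target* is drawn uniformly from the teams that have not been targets yet. A set $S_k$ of $R$ nodes is drawn uniformly from the non-leader nodes that are in no team and in no earlier $S_{k'}$. For $\tau$ rounds, every node of $S_k$ sends a message to every node of the target.

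The pool for $S_k$ has at least $n/2$ nodes, and each job has $O(P\tau)=O(R)$ rounds. Grouping each target with its set $S_k$, Claim 2.2 gives $\mathsf{OPT},\mathsf{OPT}^*=O(R)$.

Stop the scheduler after $T=RP/1024$ slots, and note that $T\le n/400$ and $T=\Omega(R^3/n)$. We show that w.h.p. it has not finished.

**Scattered teams are expensive.** Consider the release of barrier $k$ of some job, and let $a+1,a+2$ be its rounds. A team node $v$ is *anchored* if fewer than $n/2$ words of the states $(v,a-\tau),\dots,(v,a+1)$ have been transmitted so far. Since the scheduler is one-shot, only one machine has then held any of these states in full, and we say that $v$ is anchored at that machine. A team is *gathered* if at least $R/2$ of its nodes are anchored at the same machine, and *scattered* otherwise.

A scattered team accounts for at least $nR/8$ transmitted words. This is immediate if at least $R/4$ of its nodes are not anchored. Otherwise, there are more than $3R/4$ anchored nodes, and each has more than $R/4$ teammates anchored elsewhere. All warm-up messages between such pairs were transmitted, and there are at least $3R^2\tau/16\ge nR/8$ of them.

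Different jobs, phases and teams account for different words. At most $n^2T$ words are transmitted, so over all releases there are at most $8nT/R=nP/128$ scattered teams. Call a phase *tight* if at most $m/4$ teams are scattered at the release of its barrier. At most $nP/(32m)\le RP/2$ phases are not tight. Thus, if the scheduler finishes, at least $RP/2$ of the $RP$ phases are tight.

**Gathered targets are slow.** By Claim 2.3, w.h.p., at every release of a barrier $k\le P$, each machine knows fewer than $R/4$ nodes of $S_k$. Assume that this holds, and that $R/2$ nodes of the target are anchored at a machine $p$. We show that at least $R/8$ slots pass before the next barrier of this job is released. By then, all steps of the burst have been executed.

Suppose first that at least $R/4$ of these anchored nodes have some step in rounds $a+1,\dots,a+2+\tau$ executed outside $p$. For each of them, the first such step requires a whole state to leave $p$, and fewer than $n/2$ of its words left before the release. Hence $p$ sends at least $nR/8$ words after the release.

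Otherwise, $p$ executes all burst steps of at least $R/4$ target nodes. Let $u$ be one of the more than $3R/4$ nodes of $S_k$ that $p$ did not know. After the release, $p$ must receive either more than $n/2$ words of states of $u$, or at least $\tau R/4\ge n/4$ burst messages of $u$. Hence $p$ receives at least $3nR/16$ words. In both cases, at least $R/8$ slots pass.

**Round complexity.** Order the phases of all jobs by the releases of their barriers. In a tight phase, the target is drawn from at least $m/2$ teams, so it is gathered with probability at least $1/2$, given the past. By Azuma's inequality, except with probability $e^{-\Omega(R)}$, if $\lceil RP/2\rceil$ tight phases occur, then at least $RP/8$ of them have gathered targets. Some job then has at least $P/8$ such phases, and takes at least $RP/64>T$ slots. ∎

## 4 Scheduling with Recomputation

A scheduler can mitigate these bursts by running each team on several machines, which then share the incoming messages. We show that a polynomial loss remains (Section 4.1), and that replication reduces it to $\tilde O(n^{1/4})$ (Section 4.2).

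### 4.1 The Lower Bound

Here the groups themselves are hidden. When a group is revealed, the job must either wait until a machine collects it or pay for its messages.

**Proof of Theorem 4.1.**

**The jobs.** Let
$$\tau=\lceil\sqrt n\rceil,\qquad P=\lceil R/\sqrt n\rceil,\qquad g=\lfloor n/(4RP)\rfloor .$$
Since $RP\le2R^2/\sqrt n\le n/8$, we have $g\ge n/(8RP)$. There are $R$ independent jobs, each with $P$ phases followed by a final barrier.

A phase starts with a barrier. Then $g$ disjoint *groups* of $R$ nodes are drawn uniformly from the non-leader nodes that have not been in any group. For $\tau$ rounds, every node of a group sends a message to all other nodes of its group.

At most $n/4$ nodes are ever drawn, and each job has $O(R)$ rounds. By Claim 2.2, $\mathsf{OPT},\mathsf{OPT}^*=O(R)$.

**Round complexity.** Stop the scheduler after $T=RP/100\le n/400$ slots. By Claim 2.3, w.h.p. every machine knows fewer than $R/4$ nodes of each group at the release that precedes its phase. Assume that this holds and that the scheduler finishes.

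Call a phase *fast* if at most $R/8$ slots pass between the release of its barrier and that of the next one. At least $P/2$ phases of every job are fast.

During a fast phase, a machine receives at most $nR/8$ words, so it obtains states of at most $R/4$ nodes that it did not know. When the phase ends, every machine thus holds states of fewer than $R/2$ nodes of each of its groups. By then, all $gR\tau$ steps of the group nodes have been executed. For each of them, the executing machine must have received at least $R/2$ of the incoming messages.

Different steps have different incoming messages. The number of transmitted words is therefore at least
$$R\cdot\frac P2\cdot gR\tau\cdot\frac R2\;\ge\;\frac{nR^2\tau}{32}\;\ge\;\frac{n^2RP}{64}\;>\;n^2T,$$
which is impossible. Hence w.h.p. more than $T\ge R^2/(100\sqrt n)$ slots are needed. ∎

### 4.2 A Matching Upper Bound

We first build a scheduler for a single job that uses few slots and few words, and then run all jobs together by random shuffling. Fix an integer $\sqrt n\le R\le n^{3/4}$ and a number $X\ge n^2$, and let $K=n^{1/4}$.

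**Definition 4.3.** Consider a job of at most $R$ rounds and a partition $Q$ of its nodes. Let $H_r$ be the maximum, over the parts, of the number of messages of round $r$ with exactly one endpoint in the part. The partition is *$(R,X)$-good* if its parts have size at most $R$, at most $X$ messages cross between parts, and $\sum_rH_r\le nR$.

**Lemma 4.4.** *There is an on-the-fly scheduler for a single job such that, for every job that has an $(R,X)$-good partition, with probability at least $1/2$ it finishes within $O(KR\log n)$ slots and transmits $O(KX\log^4n)$ words.*

We pad the job with silent rounds so that it has exactly $R$ rounds. Until the proof of Lemma 4.4, we assume that the pair consisting of the job's patterns and a good partition $Q$ is drawn from a distribution known to the controller. The partition itself is never revealed.

**The posterior metric.** Let $\mathcal F_r$ denote the patterns of rounds $1,\dots,r$, and let
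$$\mu_r(u,v)=\Pr[\,u\text{ and }v\text{ are in different parts of }Q\mid\mathcal F_r\,].$$
For a message $e$ from $u$ to $v$, we write $\mu_r(e)=\mu_r(u,v)$. We use three facts.

- **(F1)** $\mu_r$ is a pseudometric, and $\sum_u(1-\mu_r(c,u))\le R$ for every node $c$. Hence a ball of radius $\theta<1$ has at most $R/(1-\theta)$ nodes.
- **(F2)** For each pair, $\mu_r(u,v)$ is a martingale in $[0,1]$. A nonnegative martingale with current value $y$ later reaches $y'$ with probability at most $y/y'$.
- **(F3)** If $I\subseteq\{1,\dots,r\}$, then the expected sum of $\mu_r(e)$ over the messages of the rounds in $I$ equals the expected number of crossing messages in those rounds.

**Parameters.** Let $b=\lceil R/K\rceil$, and let $\ell$ be the power of two in $[n/R,2n/R)$. A *block* consists of the $\ell$ rounds that follow a multiple of $\ell$. Note that
$$R^2\le K^2n,\qquad bR\le2Kn,\qquad n/K\le KR. \tag{2}$$
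Let $J=\lfloor\log_2R\rfloor+1$ and $\delta=1/(8J)$. The *level* $j(r)<J$ of a round $r\ge1$ is the number of trailing zeros in its binary representation. Let $I_r=(r-2^{j(r)},r]$. Intervals of the same level are disjoint, so every round lies in at most $J$ intervals.

**Overview.** Nodes that are very close in $\mu_r$ form *bundles* of size $b$. Each bundle has a *host* machine, which is responsible for the members of the bundle. To avoid receiving their messages, the host also simulates a ball of up to $2R$ nodes around them. When the ball changes, the host queues the data that it lacks. Until this data arrives, it advances only its own $b$ nodes, which keeps the job moving.

**Algorithm.** Every node has a *keeper*, which holds its current state. It is the host if the node is a member of an open bundle, and the home otherwise. A node is *fresh* if it has never joined a bundle.

Before round 1 we perform Line 5 of Algorithm 1 with $r=0$. After round $R$, the hosts send the final states of their members home.

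> **Algorithm 1: Simulating round $r\ge1$.**
>
> 1. `Evict`. From each open bundle with center $c$, evict every member $v$ with $\mu_r(c,v)>1/4$. If fewer than $b/2$ members remain, evict them too and close the bundle. Send the states of evicted nodes home.
> 2. `Order`. Each open bundle appends its orders for round $r$, defined below, to its queue.
> 3. `Fetch`. Each host of an open bundle receives the next $bR$ words of its queue, or all of them if there are fewer. The bundle is *late* if its queue is still not empty.
> 4. `Execute`. Hosts of open bundles that are not late compute the states of their members locally. For every other node, its messages of round $r$ are *delivered directly* to its keeper by the keepers of their senders, and its keeper executes the step.
> 5. `Form bundles`, if $\ell$ divides $r$. While some node $c$ has $b$ fresh nodes within distance $1/K$ in $\mu_r$, open a bundle with these members and center $c$. Its host is the home of one member. Send the members' states to the host, and place the initial order.

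Ties are broken in a fixed way, so the bundles depend only on the patterns. Each node joins at most one bundle. Hence there are at most $n/b$ bundles, their hosts are distinct, and each machine keeps at most $b$ different nodes over the entire execution.

`Orders`: Consider a bundle with center $c$ that was opened at the end of round $r_0$. Let $\theta_{r_0}=1/2$. For $r>r_0$, draw $\theta_r$ independently and uniformly from
$$\big[\,1/4+2j(r)\delta,\;\;1/4+(2j(r)+1)\delta\,\big],$$
and let $r^-=\max\{r_0,\,r-2^{j(r)}\}$. Either $r^-=r_0$ or $r^-$ has a higher level than $r$, so
$$\theta_{r^-}\ge\theta_r+\delta. \tag{3}$$
For $r\ge r_0$, define
$$B_r=\{u:\mu_r(c,u)\le\theta_r\},\qquad A_r=\begin{cases}B_r&\text{if }\ell\mid r,\\ B_r\cap A_{r^-}&\text{otherwise.}\end{cases}$$
By (F1), both sets have size at most $2R$. The initial order consists of the states $(u,r_0)$ for $u\in A_{r_0}$. In round $r>r_0$, the bundle orders

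- the states $(u,r^-)$ for $u\in A_r\setminus A_{r^-}$, and
- all messages of the rounds in $(r^-,r]$ that go from outside $A_r$ into $A_r$.

A bundle skips words that it has ordered before. Note that states are ordered only when $\ell\mid r$, and that in this case $\ell\mid r^-$ as well.

The first time any bundle orders a word, the word is *posted*: the keeper that produced it sends it to an independent, uniformly random machine. Hosts fetch it from there.

**Correctness.** Before round $r$, every keeper holds the states $(v,r-1)$ of its nodes, so the controller knows $\mathcal F_r$. Suppose that a host has received all of its orders up to round $r$. By induction, it can compute $(u,r^-)$ for $u\in A_{r^-}$, and it has received the remaining states $(u,r^-)$ of $A_r$. It also has every message that enters $A_r$ after round $r^-$. Hence it can compute $(u,r)$ for all $u\in A_r$.

A current member has been within distance $1/4$ of the center in all rounds since $r_0$. It therefore belongs to all the sets $B_{r'}$ so far, and thus to $A_r$. So Line 4 can be carried out.

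**Lemma 4.5.** *The expected number of ordered words is $O(KX\log^4n)$.*

**Proof.** The initial orders contain at most $(n/b)\cdot2Rn\le2Kn^2$ words. We split the other orders into two kinds.

*Messages whose sender is outside $B_r$.* Let $e$ be a message from $x$ to $u$ in a round of $I_r$. A bundle with center $c$ orders it in this way in round $r$ only if $\mu_r(c,u)\le\theta_r<\mu_r(c,x)$. Given the patterns, this has probability at most $\mu_r(e)/\delta$, and it requires $\mu_r(c,u)\le1/2$.

Each open bundle with $\mu_r(c,u)\le1/2$ has at least $b/2$ members, all within distance $3/4$ of $u$. By (F1), there are at most $8R/b\le8K$ such bundles. Summing over $r$ and using (F3), the expected number of these orders is at most $8KJX/\delta=O(KJ^2X)$.

*States, and messages whose sender is in $B_r\setminus A_r$.* Fix a bundle, and say that $u$ *jumps* in round $r$ if $u\in B_r\setminus B_{r^-}$. We charge all these orders to jumps.

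If a state of $u$ is ordered in round $r$, then $A_r=B_r$ and $A_{r^-}=B_{r^-}$. So $u$ jumps in round $r$, and we charge $n$ words to this jump.

If $x\in B_r\setminus A_r$, then $\ell\nmid r$ and $x\notin A_{r^-}$. Either $x$ jumps in round $r$, or $x\in B_{r^-}\setminus A_{r^-}$. In the latter case $\ell\nmid r^-$, and $r^-$ is in the same block as $r$. Repeating this argument, we find that $x$ jumps in this block. The intervals $I_r$ of the rounds $r$ of a block with $\ell\nmid r$ lie inside the block, and so have total length at most $J\ell$. In each round, $x$ sends at most $2R$ messages into any set $A_r$. Hence we charge at most $2RJ\ell\le4Jn$ words to that jump.

It remains to count the jumps. Let $y_r=1-\mu_r(c,u)$. By (3), a jump of $u$ in round $r$ implies $y_r-y_{r^-}\ge\delta$. For a fixed level $j$, the intervals $(r^-,r]$ are disjoint, so orthogonality of martingale increments gives
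$$\mathbb E\Big[\sum_{r>r_0,\ j(r)=j}(y_r-y_{r^-})^2\ \Big|\ \mathcal F_{r_0}\Big]\le\mathbb E[y_R^2\mid\mathcal F_{r_0}]\le y_{r_0}.$$
Summing over levels and nodes and using (F1), a bundle has at most $JR/\delta^2=64J^3R$ jumps in expectation. Over at most $n/b\le Kn/R$ bundles, the expected charge is $O(KJ^4n^2)$. Since $X\ge n^2$, the lemma follows. ∎

**Lemma 4.6.** *The expected number of evicted nodes is at most $8n/K$, and the expected number of transmitted words is $O(KX\log^4n)$.*

**Proof.** A member starts within distance $1/K$ of its center. By (F2), this distance exceeds $1/4$ with probability at most $4/K$. Closing bundles at most doubles the number of evictions, which proves the first statement.

Moving states to hosts and back takes at most $2n^2$ words. Each ordered word causes at most two transmissions, which Lemma 4.5 accounts for. It remains to count the directly delivered messages. At most $X$ of them cross $Q$, and a node receives at most $R$ non-crossing messages per round. We distinguish three kinds of receivers.

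*Members of late bundles.* In a round in which a bundle is late, its members receive at most $bR$ non-crossing messages, and its host fetches exactly $bR$ ordered words. So Lemma 4.5 bounds these messages too.

*Evicted nodes.* They receive at most $(8n/K)R^2\le8Kn^2$ non-crossing messages in expectation, by (2).

*Fresh nodes.* Consider a message from $x$ to a fresh node $v$ in round $r$, and let $s$ be the largest multiple of $\ell$ below $r$. There are three cases.

1. $\mu_s(x,v)\le1/K$. By Line 5, each $x$ has fewer than $b$ such receivers. This gives at most $nbR\le2Kn^2$ messages.
2. $\mu_r(x,v)\ge1/(2K)$. By (F3), there are at most $2KX$ such messages in expectation.
3. $\mu_s(x,v)>1/K$ and $\mu_r(x,v)<1/(2K)$. Let $N$ be the number of blocks in which the distance between $x$ and $v$ drops in this way. Applying (F2) to $1-\mu$ gives $\Pr[N\ge1]\le2(1-\mu_0(x,v))$. After each drop, the distance returns above $1/K$ with probability at most $1/2$. Hence $\mathbb E[N]\le4(1-\mu_0(x,v))$. By (F1), this case contributes at most $4nR\ell\le8n^2$ messages in expectation. ∎

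**Lemma 4.7.** *The expected number of slots is $O(KR\log n)$.*

**Proof.** Let $\deg_r(v)$ be the number of messages that $v$ sends or receives in round $r$. Let $\Delta_r$ be the maximum, over the machines, of the sum of $\deg_r(v)$ over the nodes that the machine keeps after Line 1.

Consider an open bundle with center $c$. At most $2R$ messages of a node are non-crossing in each round. Hence $H_r$ is at least the sum of $(\deg_r(v)-2R)^+$ over the members $v$ that lie in the part of $c$. Given $\mathcal F_r$, each member lies in this part with probability at least $3/4$. Allowing for one home node per machine, we obtain
$$\Delta_r\le2n+2bR+\tfrac43\,\mathbb E[H_r\mid\mathcal F_r].$$
By Definition 4.3 and (2), it follows that $\mathbb E\sum_r\Delta_r=O(KnR)$. We now bound each activity using Claim 2.1.

*Direct delivery* takes $\lceil\Delta_r/n\rceil$ slots in round $r$, and so $O(KR)$ slots in expectation overall.

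*Moving states* takes one slot per eviction, and $b$ slots for each execution of Line 5 and at the end. In expectation this is at most $8n/K+b(R/\ell+2)=O(KR)$ slots, by (2).

*Posting.* In round $r\ge1$, a machine posts at most $\sum_{r'\in I_r}\Delta_{r'}$ messages. It posts states only if $\ell\mid r$. These belong to at most $b$ nodes, and their indices are multiples of $\ell$ in $[r-2^{j(r)},r]$. They therefore contain at most $bn(|I_r|/\ell+1)\le2bR|I_r|$ words. For $r=0$, a machine posts at most $n$ words.

The receivers are random, which costs a constant factor and $O(\log n)$ additional slots per round in expectation. Since every round lies in at most $J$ intervals, the expected total is
$$O\Big(\frac Jn\Big(\mathbb E\sum_r\Delta_r+bR^2\Big)+R\log n\Big)=O(KR\log n).$$

*Fetching.* In each round, a host receives at most $bR\le2Kn$ words. All hosts together fetch at most $nR\le n^2$ words, and each word is fetched at most $n$ times. The requests are independent of the machines to which the words were posted. By Claim 2.1(ii), the expected maximum number of words sent by a machine is $O(n\log n)$. Over all rounds, this gives $O(R(K+\log n))$ slots. ∎

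We can now remove the assumption of a known distribution.

**Proof of Lemma 4.4.** Let $W$ and $T$ be the bounds on words and slots in Lemmas 4.6 and 4.7. Consider the following zero-sum game. One player picks the patterns of an $R$-round job together with an $(R,X)$-good partition. The other picks a deterministic on-the-fly scheduler that always finishes such a job within a fixed polynomial number of slots. The payoff is
$$\text{words}/W+\text{slots}/T .$$
Both strategy sets are finite.

For every mixed strategy of the first player, Algorithm 1 achieves an expected payoff of at most $2$. If it encounters patterns of probability zero, we let it restart the job at the homes, so it always finishes. By the minimax theorem, a single randomized scheduler has expected payoff at most $2$ on every job that has a good partition. By Markov's inequality, its payoff is at most $4$ with probability at least $1/2$. ∎

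**Proof of Theorem 4.2.** Suppose first that we know an integer $R\ge\mathsf{OPT}$ with $\sqrt n\le R\le n^{3/4}$. Let $X_j$ be the number of messages of job $j$ that travel between machines under an optimal placement. Then $t\le R$ and $\sum_jX_j\le n^2R$. The placement induces an $(R,X)$-good partition of job $j$ for every $X\ge X_j$.

**A single job.** For $X=n^2,2n^2,4n^2,\dots$, make $\Theta(\log n)$ independent attempts with the scheduler of Lemma 4.4, until one succeeds. Each attempt starts from the inputs and is cut off at the bounds of that lemma. W.h.p., job $j$ finishes within $O(KR\log^3n)$ slots and uses $O(K(n^2+X_j)\log^5n)$ words.

**All jobs.** As in [CMP21], rename the machines by an independent random permutation for each job. Moving the inputs and outputs accordingly takes $O(t)$ slots. Execute the $s$-th slots of all single-job schedules together, and let $w_s$ be their total number of words.

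Each job contributes at most $n$ words to the sending load and to the receiving load of a machine, independently of the other jobs. Each expected load is $w_s/n$. By Claim 2.1, $O(w_s/n^2+\log n)$ slots suffice w.h.p. The total is
$$O\big(t+K(t+R)\log^5n+KR\log^4n\big)=O(KR\log^5n).$$

**Doubling.** Try the powers of two in $[\sqrt n,n^{3/4}]$ as values of $R$, in increasing order, and abandon each one after the above number of slots. In alternate slots, run the scheduler of Theorem 3.1(a).

If $\sqrt n\le\mathsf{OPT}\le n^{3/4}/2$, then w.h.p. we finish with some $R\le2\,\mathsf{OPT}$. If $\mathsf{OPT}<\sqrt n$, the second scheduler takes $O(\mathsf{OPT}\log n)$ slots. If $\mathsf{OPT}>n^{3/4}/2$, it takes $O(n+t)=O(K\cdot\mathsf{OPT})$ slots. ∎

## 5 Discussion

By Lemma 3.2, $\mathsf{GlobalCongestion}$ is a lower bound on $\mathsf{OPT}$ and $\mathsf{OPT}^*$, up to a constant factor, whenever it is $O(\sqrt n)$. The applications in [CMP21] have $\mathsf{GlobalCongestion}=O(t)$, so their running times are already dominated by the other terms of (1). For heavier jobs, a better placement can save a polynomial factor, and our results show how much of this saving must be lost on-the-fly.

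We leave three questions open.

1. The controller of Theorem 4.2 sees the full communication patterns. Can sampling the patterns give a $\mathsf{CLIQUE}$ algorithm with the same ratio?
2. Against $\mathsf{OPT}^*$, whose schedule may itself migrate and replicate nodes, we only place the ratio of general on-the-fly schedulers between $\Omega(n^{1/4})$ and $O(n^{1/3})$. What is the correct exponent?
3. Our lower bounds assume that states and messages are copied word by word. Do they extend to schedulers that may encode them, but access the protocols only as oracles?
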